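# Mergeable Summaries for Robust Mean Estimation: The Optimal Trade-off Between Size and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a high-dimensional mean can be estimated from corrupted data aggregated along an arbitrary tree, when every node forwards only $s$ bits. Suppose that an $\varepsilon$ fraction of the points are arbitrary, and that the others have covariance at most $\sigma^2I$ and mean squared norm at most $\sigma^2r$, where $r\le d$. For every $s$ from nearly linear in $d$ upward, the optimal error is
$$\tilde\Theta\big(\sigma\sqrt\varepsilon\,(1+dr/s)^{1/4}\big).$$
For a small constant $\varepsilon$, the rate with $r=d$ is attained without the norm assumption. Summaries of nearly linear size therefore achieve error $O(\sigma d^{1/4})$, where earlier mergeable methods give $O(\sigma d^{1/2})$, and the exponent $1/4$ cannot be improved. The summary filters groups of points using only their random projections, and applies the resulting weights to a much smaller sample.

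**Index Terms:** robust mean estimation, mergeable summaries, Byzantine robustness, communication lower bounds

## I. Introduction

Large learning systems average vectors hierarchically. Devices report to relays, relays combine what they receive, and the root sees a single message. If some inputs may be poisoned, the aggregation must meet three requirements: (*a*) *robustness*: a small fraction of arbitrary inputs should barely move the result; (*b*) *compactness*: a message should not be much longer than one vector; and (*c*) *mergeability*: the guarantee should hold however the data are split and in whatever order the pieces are combined.

Robustness alone is well understood. If the clean points have covariance at most $\sigma^2I$, spectral filtering attains the optimal error $O(\sigma\sqrt\varepsilon)$ [1], [2], even in nearly linear time [3]. These algorithms keep at least $d$ points in memory.

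Robustness has also been combined with compression of individual inputs. Xia, Jahani-Nezhad and Bitar [4] run a robust rule on Johnson–Lindenstrauss (JL) images of the inputs. JL images are compared with a trusted reference in [5], and quantized samples are treated in [6]. In these works, one server receives every compressed input.

Mergeable summaries were formalized in [7], and they exist for samples, frequent items, quantiles and low-rank approximation [7], [8]. Spectral guarantees are more difficult. For finding a top eigenvector with eigenvalue ratio $R$, Price and Xun [9] prove that mergeable summaries need $\Omega(d^2/R^2)$ bits, while the algorithms they survey use order $d^2/R$ space.

The work closest to ours is that of Diakonikolas, Kane, Pensia and Pittas [10]. They obtain error $O(\sigma\sqrt\varepsilon)$ in nearly linear memory from an i.i.d. contaminated stream. They ask what is possible in one pass with subquadratic memory when an adversary chooses the outliers and arranges the data. Memory–sample lower bounds for robust testing from i.i.d. streams appear in [11]. The algorithm of [10] is not mergeable, since each of its filters is learned from earlier data and applied to later data.

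To our knowledge, the best methods meeting all three requirements are elementary. For constant $\varepsilon$, coordinate-wise medians give error $O(\sigma\sqrt d)$. Keeping about $s/d$ random points and filtering them at the root gives $\tilde O(\sigma(1+d^2/s)^{1/2})$.

We settle the question of [10] for mergeable summaries. We construct a summary, **SiFT** (sketch, filter, tally), that lowers the exponent from $1/2$ to $1/4$. We prove a lower bound that matches it in all parameters, up to logarithmic factors. In particular, the offline error $O(\sigma\sqrt\varepsilon)$ requires $\Omega(d^2)$ bits.

The saving has two sources. Suppose that about $d$ points are split into $k$ groups. To filter a group, one only needs its geometry, which a JL map stores in about $(d/k)^2$ numbers. To turn the filter weights into a vector, a $1/k$ fraction of the group's points suffices, because sampling errors cancel across groups. Both parts take about $d^2/k^2$ numbers, and the error grows only by a factor $\sqrt k$.

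## II. System Model and Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for Euclidean and operator norms. The *scatter* of points $x_i$ with weights $w_i\ge0$ about a point $c$ is $\sum_iw_i(x_i-c)(x_i-c)^\top$. It is smallest, in the semidefinite order, when $c$ is the weighted mean. Constants in $O(\cdot)$ are absolute, and a tilde hides powers of $\log(nd/\varepsilon)$.

### A. Problem Formulation

**Definition 1 (Instance).** Let $1\le r\le d$. Points $x_1,\dots,x_n\in\mathbb R^d$ and a hidden set $G\subseteq[n]$ form an *$(\varepsilon,\sigma,r)$-instance* if $|G|\ge(1-\varepsilon)n$ and, with $\mu$ the mean of the points in $G$,
$$\frac1{|G|}\sum_{i\in G}(x_i-\mu)(x_i-\mu)^\top\preceq\sigma^2I,\qquad \frac1{|G|}\sum_{i\in G}\|x_i\|^2\le\sigma^2r. \tag{1}$$
Points in $G$ are *inliers*. Points in $B=[n]\setminus G$ are *outliers* and are unrestricted.

Up to a constant factor in $\sigma$, the case $r=d$ is bounded covariance together with $\|\mu\|\le\sigma\sqrt d$. The first condition in (1) also covers statistical estimation. With high probability, $\tilde O(d/\varepsilon)$ samples from a distribution with covariance at most $\sigma^2I$ satisfy it up to constants, even after corruption, with $\mu$ within $O(\sigma\sqrt\varepsilon)$ of the population mean [1], [10, Fact 2.10].

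**Definition 2 (Mergeable summary).** A summary of size $s$ consists of three randomized maps. The first encodes a point in $s$ bits, the second merges two $s$-bit strings into one, and the third decodes a string to a vector. They know the parameters and share a random string. The summary has *error* $\Delta$ if, for every instance and every binary tree with the points at its leaves, the vector decoded at the root is within $\Delta$ of $\mu$ with probability at least $2/3$.

Thus the data, the outliers and the tree are adversarial, but are fixed before the random bits are drawn. The merging nodes follow the protocol.

### B. Preliminaries

**Fact 1 (Chernoff bounds, see [12]).** Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le M$ and $\sum_i\mathbb EY_i\preceq aI$. Then $\Pr[\|\sum_iY_i\|\ge2a]\le de^{-a/(3M)}$. If $d=1$, then also $\Pr[\sum_i(Y_i-\mathbb EY_i)\le-a/2]\le e^{-a/(8M)}$.

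**Fact 2 (Subspace embedding [13, Theorem 5.39]).** There is a constant $C_1$ with the following property. Let $E\subseteq\mathbb R^d$ be a fixed subspace of dimension at most $g+1$, where $g\ge1$. Let $\Gamma\in\mathbb R^{m\times d}$ have independent uniform entries $\pm1/\sqrt m$, with $m\ge C_1g$. With probability at least $1-e^{-g}$,
$$\tfrac12\|y\|^2\le\|\Gamma y\|^2\le2\|y\|^2\quad\text{for all }y\in E. \tag{2}$$

**Fact 3 ([13, Corollary 5.35]).** A standard Gaussian matrix with $d$ columns and at most $d$ rows has norm at most $3\sqrt d$ with probability at least $1-2e^{-d/2}$.

## III. The Proposed Summary: SiFT

Fix an integer $1\le k\le\sqrt r$. With $C_0$ a large constant, put
$$\ell=\lceil C_0\log(nd/\varepsilon)\rceil,\quad b=2\varepsilon n,\quad\lambda=4\sigma^2n,\quad\rho^2=k\lambda/b,\quad g=\lceil4\ell r/k\rceil,\quad m=\lceil C_1g\rceil.$$
The shared randomness consists of the matrix $\Gamma$ of Fact 2 and a locality-sensitive hash function [14]
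$$h(y)=\lfloor\Phi y/\rho+\zeta\rfloor\in\mathbb Z^2.$$
Here $\Phi\in\mathbb R^{2\times m}$ is standard Gaussian and $\zeta$ is uniform on $[0,1)^2$. We write $\bar x=(x,1)\in\mathbb R^{d+1}$.

A summary has two parts. The *open group* describes the points that have not yet been filtered. The *tally* is a triple $(\text{label},N,V)$ with $N$ a nonnegative integer and $V\in\mathbb R^{d+1}$. Initially $N=0$ and $V=0$.

Each **leaf** performs the following steps.

- **Preprocessing.** If $\|x_i\|^2>\sigma^2r/\varepsilon$, replace $x_i$ by $0$. Round each coordinate toward zero to a multiple of $\sigma\sqrt{\varepsilon/d}$.
- **Sampling.** As in squared-norm sampling [15], define a *mass* and two probabilities:
$$\phi_i=\|x_i\|^2/\lambda+r/n,\qquad\pi_i=\min\{1,\ell\phi_i\},\qquad\pi_i'=\min\{1,\phi_i/k\}.$$
Draw $U_i$ uniformly from $[0,1]$, and set $I_i=\mathbf 1\{U_i\le\pi_i\}$ and $J_i=\mathbf 1\{U_i\le\pi_i'\}$. Note that $J_i\le I_i$.
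- **Compression.** Start the open group $\{i\}$. An open group $P$ records $\sum_{i\in P}\bar x_i$ and $\sum_{i\in P}\|x_i\|^2$. It also keeps $(\Gamma x_i,\|x_i\|^2)$ for each member with $I_i=1$, and attaches $x_i$ itself if $J_i=1$.

A **merge** unites the two open groups and combines the two tallies by the majority rule of [16], [7]. If the labels agree, add the $N$'s and the $V$'s. Otherwise, with $N_1\ge N_2$, keep the first tally and multiply both $N_1$ and $V_1$ by $(N_1-N_2)/N_1$. A tally with $N=0$ is ignored.

An open group $P$ is **closed** as soon as its total mass reaches $r/k$, whether at a leaf or after a merge. Closing has three steps.

- **Filtering.** Give each available sketch $\Gamma x_i$ the weight $1/\pi_i$. Add an auxiliary point at the origin with weight $n/r$. Repeat the following while the scatter about the weighted mean has norm above $24\lambda$:
  1. Let $\tau_i$ be the squared deviation of point $i$ from the weighted mean along a top eigenvector.
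  2. Multiply each positive weight by $1-\tau_i/\tau_{\max}$, where the maximum is over points of positive weight.

  Stop also if all weights vanish. Write the final weights as $w_i=I_i(1-z_i)/\pi_i$, with $z_i\in[0,1]$, and $z_i=0$ if $I_i=0$.
- **Correction.** Compute
$$V_P=\sum_{i\in P}\bar x_i-\sum_{i\in P}\frac{J_iz_i}{\pi_i'}\,\bar x_i. \tag{3}$$
- **Voting.** Let $c_P\in\mathbb R^d$ be the mean of the uncompressed points under the final weights, including the auxiliary point. Set $c_P=0$ if all weights vanish. The sketches determine $\Gamma c_P$. Combine $(h(\Gamma c_P),|P|,V_P)$ with the tally, and empty the open group.

The **root** closes the remaining open group. It outputs the first $d$ coordinates of $V$ divided by the last one.

The vote is needed because a group may consist mostly of outliers, which its own filter cannot detect.

## IV. Analysis of SiFT

Throughout, $\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$.

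### A. Sampling and JL Compression

From now on, $x_i$ denotes a preprocessed point. Inliers that were replaced by $0$ are moved to $B$. We let $\mu$ be the mean of the remaining inliers and put $\xi_i=x_i-\mu$.

**Lemma 1.** *Preprocessing moves the inlier mean by at most $3\sigma\sqrt\varepsilon$, and*
$$|B|\le b,\qquad\sum_{i\in G}\xi_i\xi_i^\top\preceq\lambda I,\qquad\|\mu\|^2\le\lambda r/n,\qquad\|\xi_i\|^2\le2\lambda\phi_i\ \text{ for all } i. \tag{4}$$
*The closed groups form a nonrandom partition of $[n]$ into at most $3k$ parts. With probability at least $0.99$, the following hold for every group $P$:*

1. *$\sum_{i\in P}I_i\le g$ and $\sum_{i\in P}J_i\le4\ell r/k^2$;*
2. *$\sum_{i\in G}(I_i/\pi_i)\,\xi_i\xi_i^\top\preceq3\lambda I$;*
3. *$n/r+\sum_{i\in G\cap P}I_i/\pi_i\ge|G\cap P|/2$;*
4. *inequality (2) holds on the span of $\mu$ and $\{x_i:i\in P,\ I_i=1\}$.*

The proof is in Appendix A.

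### B. Filtering and Compatibility with JL

The filter is the standard one [1]–[3]. We need a form of its guarantee that does not assume an inlier majority.

**Lemma 2.** *Let $H$ be a subset of the filter's input whose scatter about some point has norm at most $8\lambda$. Let $\beta$ be the initial weight outside $H$. Then the filter terminates and removes weight at most $3\beta$ from $H$.*

*Proof.* Each iteration sets a weight to zero, so the filter terminates. In a given iteration, let $W$ and $W'$ be the total weights inside and outside $H$. Let $A$ and $A'$ be the corresponding weighted sums of the $\tau_i$. The two sides lose weights $A/\tau_{\max}$ and $A'/\tau_{\max}$.

Suppose $W'\le W$. The weighted sums of signed deviations inside and outside $H$ are opposite. By Cauchy–Schwarz, their common square is at most $W'A'$. Decomposing $A$ about the mean of $H$ gives
$$A\le8\lambda+W'A'/W\le8\lambda+A'.$$
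Since $A+A'>24\lambda$, we get $A'>8\lambda$ and hence $A\le2A'$. So $H$ loses at most $2\beta$ before the first iteration with $W'>W$. At that iteration, its entire remaining weight is below $\beta$. ∎

Define
$$\beta_P=\sum_{i\in B\cap P}I_i/\pi_i,\qquad\beta=\sum_P\beta_P,\qquad D_P=\|c_P-\mu\|.$$
The next statement transfers the filter's guarantee to $\mathbb R^d$, although the weights depend on $\Gamma$.

**Proposition 1.** *Under properties 2–4 of Lemma 1, every group $P$ satisfies:*

1. *$\sum_{i\in G\cap P}I_iz_i/\pi_i\le3\beta_P$;*
2. *the final scatter of the uncompressed points about $c_P$ has norm at most $48\lambda$;*
3. *if $|G\cap P|\ge12\beta_P$, then $|G\cap P|\,D_P^2\le416\lambda$.*

*Proof.* For any weights and vectors,
$$\Big\|\sum_iw_ia_ia_i^\top\Big\|=\max_{\|t\|=1}\Big\|\sum_it_i\sqrt{w_i}\,a_i\Big\|^2.$$
By property 4, $\Gamma$ therefore changes the norm of a scatter about $\mu$ or $c_P$ by a factor of at most $2$, for all weights simultaneously. Claim 2 now follows from the stopping rule.

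Let $H$ consist of the sketched inliers of $P$ and the auxiliary point. By property 2 and (4), its initial scatter about $\mu$ has norm at most $3\lambda+(n/r)\|\mu\|^2\le4\lambda$. After compression this is at most $8\lambda$, so Lemma 2 gives claim 1.

For claim 3, property 3 and Lemma 2 show that $H$ retains weight
$$W\ge|G\cap P|/2-3\beta_P\ge|G\cap P|/4.$$
For $i\in H$, project the identity $c_P-\mu=(x_i-\mu)-(x_i-c_P)$ onto the direction of $c_P-\mu$. Squaring and summing with the final weights gives $WD_P^2\le2\cdot4\lambda+2\cdot48\lambda=104\lambda$. ∎

**Remark 1.** The robust rule acts on JL images, as in [4]. There the output is lifted by $\Gamma^\top$, which cannot approximately invert $\Gamma$ on all vectors when $m<d$. We carry only the weights back to $\mathbb R^d$, through (3).

### C. Voting

Let $h^*=h(\Gamma\mu)$. Let $F$ be the total size of the groups whose label is not $h^*$.

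**Lemma 3.** *The final tally has $V=\sum_P\theta_PV_P$, where the coefficients $\theta_P\in[0,1]$ depend only on the tree, the groups and their labels. If $F<n/2$, then $\theta_P=0$ unless $P$ has label $h^*$, and $\sum_P(1-\theta_P)|P|\le2F$.*

*Proof.* By induction, each tally has $V=\sum\theta_PV_P$ and $N=\sum\theta_P|P|$, with coefficients supported on groups that carry its label. Give a tally the value $N$ if its label is $h^*$, and $-N$ otherwise. The value of a combined tally is at least the sum of the two values. Hence the final value is at least $n-2F>0$. ∎

**Lemma 4.** *Fix $(I_i)$ and $\Gamma$ satisfying properties 2–4 of Lemma 1. Over the choice of $h$:*

1. *$\mathbb E[D_P^2\,\mathbf 1\{P\text{ has label }h^*\}]\le2\rho^2$ for every $P$;*
2. *$F=O(b+\beta)$ with probability at least $0.98$.*

*Proof.* Let $y_P=\Gamma(c_P-\mu)$, so that $D_P^2/2\le\|y_P\|^2\le2D_P^2$. If $P$ has label $h^*$, then $\|\Phi y_P\|^2\le2\rho^2$. Since $\Pr[\chi^2_2\le t]\le t/2$, this has probability at most $\rho^2/\|y_P\|^2$. Claim 1 follows.

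Let $a=1/400$. With probability at least $0.99$, both coordinates of $\Phi\Gamma\mu/\rho+\zeta$ are farther than $a$ from the integers. A label other than $h^*$ then requires $\|\Phi y_P\|\ge a\rho$, so
$$F\le b+12\beta+\sum_{P:\,|G\cap P|\ge12\beta_P}|G\cap P|\,\mathbf 1\{\|\Phi y_P\|\ge a\rho\}.$$
Each indicator has expectation at most $4D_P^2/(a\rho)^2$. By Proposition 1, the last sum has expectation $O(k\lambda/\rho^2)=O(b)$. Markov's inequality gives claim 2. ∎

### D. Theoretical Guarantees

**Theorem 1 (Upper bound).** *Let $\varepsilon\le\varepsilon_0$, and let $1\le k\le\sqrt r$ be an integer. On $(\varepsilon,\sigma,r)$-instances, SiFT has error $O(\sigma\sqrt{\varepsilon k})$ and size*
$$O\Big(\frac{dr}{k^2}\log^3\frac{nd}\varepsilon\Big)\text{ bits}.$$
*Each of its three maps uses polynomially many arithmetic operations and eigenvector computations.*

**Theorem 2 (Lower bound).** *Let $\varepsilon\le1/4$, $1\le r\le d$ and $s\ge d$. There is an $n\le2r/\varepsilon$ such that every mergeable summary of size $s$ for $(\varepsilon,\sigma,r)$-instances with $n$ points has error*
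$$\Omega\big(\sigma\sqrt\varepsilon\,(1+dr/s)^{1/4}\big).$$
*The same holds for every multiple of $n$.*

**Theorem 3 (No norm assumption).** *There is a constant $\varepsilon_1>0$ with the following property. Let $1\le k\le\sqrt d$ be an integer and $\varepsilon\le\varepsilon_1$, and assume only the first condition in (1). Then some mergeable summary that stores $O((d^2/k^2)\log^2(2d))$ numbers has error $O(\sigma\sqrt k)$. If the input coordinates are at most $\sigma M$ in absolute value, with $M\ge2$, then $O(\log(ndM))$ bits per number suffice.*

The proofs are in Appendices B, C and D. When $s\ge Cd\ell^3$ for a large constant $C$, take $k=\min\{\lfloor\sqrt r\rfloor,\lceil(Cdr\ell^3/s)^{1/2}\rceil\}$ in Theorem 1. The size is then at most $s$, and the error is within a factor $O(\ell^{3/4})$ of Theorem 2.

**Remark 2.** A sum of encodings in an abelian group of order $2^s$ is a mergeable summary. Theorem 2 therefore applies to every robust aggregator that sees only one secure sum, however the clients encode their vectors.

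**Remark 3.** For the eigenvector problem of [9], one block power step [17] already matches their lower bound, up to word length, when $R\le\sqrt d$. Let $\Sigma=\sum_ix_ix_i^\top$ have top eigenvector $v$ and eigenvalue ratio $R$. Store $\Sigma\Omega$, where $\Omega\in\mathbb R^{d\times t}$ is Gaussian and $t\le d$. With probability $0.9$, its top left singular vector $\hat v$ satisfies
$$\|(I-vv^\top)\hat v\|\le\frac{\|(I-vv^\top)\Sigma\Omega\|}{\|v^\top\Sigma\Omega\|}\le\frac{\|\Omega\|}{R\|\Omega^\top v\|}=O\Big(\frac{\sqrt{d/t}}R\Big).$$
So $O(d+d^2/R^2)$ numbers suffice. This argument does not extend to robust means, because outliers can destroy any eigenvalue gap.

## V. Conclusion

Up to logarithmic factors, the error of robust mean estimation from $s$-bit mergeable summaries is $\sigma\sqrt\varepsilon(1+dr/s)^{1/4}$. The upper bound assumes a known $\sigma$ and a contamination rate below a small constant. The lower bound uses branching trees, so it does not restrict algorithms designed only for sequential streams. SiFT is not a linear sketch, and we leave open whether a single secure sum can attain the same rate.

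## Appendix

### A. Proof of Lemma 1

**Preprocessing.** By Markov's inequality, at most $\varepsilon n$ inliers are replaced, so $|B|\le b$. By Cauchy–Schwarz and (1), their deviations from the original mean sum to a vector of norm at most $\sigma n\sqrt\varepsilon$. Removing them moves the mean by at most $2\sigma\sqrt\varepsilon$.

Rounding moves each point by at most $\sigma\sqrt\varepsilon$. The scatter of the remaining inliers about the original mean thus has norm at most $(\sigma\sqrt n+\sigma\sqrt{\varepsilon n})^2\le\lambda$. Their scatter about the new mean is no larger.

No norm increases, so
$$\sum_i\|x_i\|^2\le\sigma^2rn+\varepsilon n\cdot\sigma^2r/\varepsilon\le\lambda r,\qquad\|\mu\|^2\le2\sigma^2r\le\lambda r/n.$$
Hence $\|\xi_i\|^2\le2\|x_i\|^2+2\|\mu\|^2\le2\lambda\phi_i$, which completes (4).

**Groups.** The masses are deterministic and sum to at most $2r$. Every group except the last has mass at least $r/k$, so there are at most $2k+1\le3k$ groups. Each group is a singleton or has mass below $2r/k$.

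**Property 1.** The two sums have expectations at most $2\ell r/k$ and $2\ell r/k^2$. Both bounds are at least $2\ell$. By Fact 1, each inequality fails with probability at most $e^{-2\ell/3}$.

**Property 2.** The terms with $\pi_i=1$ sum to at most $\lambda I$. By (4), each other term has norm at most $2\lambda/\ell$, and their expected sum is at most $\lambda I$. Fact 1 bounds the failure probability by $de^{-\ell/6}$.

**Property 3.** This is immediate if $|G\cap P|\le2n/r$. Otherwise, the sum has mean $|G\cap P|$, and each of its nonconstant terms is at most $n/(\ell r)$. Fact 1 bounds the failure probability by $e^{-\ell/4}$.

**Property 4.** Condition on $(I_i)$ with $\sum_{i\in P}I_i\le g$. Since $\Gamma$ is independent of $(I_i)$, Fact 2 bounds the failure probability by $e^{-g}\le e^{-\ell}$.

A union bound over at most $3\sqrt d$ groups finishes the proof. ∎

### B. Proof of Theorem 1

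We first analyze the algorithm with unlimited storage and exact arithmetic. Each use of Markov's inequality below is at failure probability $0.01$.

**Error.** Put $e_P=\sum_{i\in B\cap P}(1-I_i/\pi_i)\xi_i$. By independence and (4),
$$\mathbb E\beta\le b,\qquad\mathbb E\sum_P\|e_P\|^2\le\sum_{i\in B:\,\pi_i<1}\frac{\|\xi_i\|^2}{\pi_i}\le2b\lambda.$$
With probability at least $0.97$, properties 2–4 of Lemma 1 hold, $\beta=O(b)$, and $\sum_P\|e_P\|^2=O(b\lambda)$. Fix such $(I_i)$ and $\Gamma$.

Next draw $h$. By Lemma 4, with probability at least $0.97$ we have both $F=O(b)$ and $\sum_P\beta_PD_P\mathbf 1\{P\text{ has label }h^*\}=O(b\rho)$. For small $\varepsilon_0$ we have $F<n/2$, so Lemma 3 gives
$$\sum_P(1-\theta_P)|P|=O(b),\qquad\sum_P\theta_P\beta_PD_P=O(b\rho)=O(\sqrt{kb\lambda}). \tag{5}$$

Fix such an $h$. All the $z_i$ and $\theta_P$ are now determined. The $J_i$ are still independent, with conditional means $I_i\pi_i'/\pi_i$.

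Write $V=(y,t)$ with $t\in\mathbb R$, and let $\theta_i=\theta_P$ for $i\in P$. The output differs from $\mu$ by $(y-t\mu)/t$. By (3), $y-t\mu=T_1-T_2+T_3+T_4+T_5$, where
$$T_1=\sum_{i\in G}\theta_i\xi_i,\qquad T_2=\sum_{i\in G}\theta_i\frac{I_iz_i}{\pi_i}\xi_i,\qquad T_3=\sum_P\theta_Pe_P,$$
$$T_4=\sum_{i\in B}\theta_iw_i\xi_i,\qquad T_5=\sum_i\theta_iz_i\Big(\frac{I_i}{\pi_i}-\frac{J_i}{\pi_i'}\Big)\xi_i.$$

*(i) Inliers lost in the vote.* Since $\sum_{i\in G}\xi_i=0$, Cauchy–Schwarz, (4) and (5) give
$$\|T_1\|^2\le\lambda\sum_{i\in G}(1-\theta_i)^2=O(b\lambda).$$

*(ii) Inliers lost in the filters.* Property 2 and Proposition 1 give
$$\|T_2\|^2\le3\lambda\sum_{i\in G}I_iz_i/\pi_i\le9\lambda\beta.$$

*(iii) Sampling of the outliers.* There are at most $3k$ groups, so
$$\|T_3\|^2\le3k\sum_P\|e_P\|^2=O(kb\lambda).$$

*(iv) Surviving outliers.* Write $\xi_i=(x_i-c_P)+(c_P-\mu)$. Proposition 1 and Cauchy–Schwarz give
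$$\Big\|\sum_{i\in B\cap P}w_i\xi_i\Big\|\le\sqrt{48\lambda\beta_P}+\beta_PD_P.$$
Summing over the groups, with $\sum_P\sqrt{\beta_P}\le\sqrt{3k\beta}$ and (5), gives $\|T_4\|=O(\sqrt{kb\lambda})$.

*(v) Sampling of the corrections.* The terms of $T_5$ are independent and centered. They vanish if $I_i=0$ or $\pi_i'=1$. For the others, $J_i/\pi_i'$ has variance at most $1/(\pi_i\pi_i')$, and $\|\xi_i\|^2/\pi_i'\le2k\lambda$. Proposition 1 also gives $\sum_iI_iz_i/\pi_i\le4\beta$. Thus $\mathbb E\|T_5\|^2\le8k\lambda\beta$, and $\|T_5\|^2=O(kb\lambda)$ with probability at least $0.99$.

Finally,
$$t=\sum_P\theta_P|P|-\sum_i\theta_iJ_iz_i/\pi_i'.$$
The first sum is $n-O(b)$ by (5). The second is nonnegative with expectation at most $4\beta$. So $t\ge n-O(b)\ge n/2$ with probability at least $0.99$.

The error is therefore $O(\sqrt{kb\lambda}/n)=O(\sigma\sqrt{\varepsilon k})$ with probability at least $0.92$. This bound absorbs the shift caused by preprocessing.

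**Size.** Every open group is contained in a closed group. Under property 1, a summary thus holds
$$O(gm+\ell dr/k^2+d)=O(\ell^2dr/k^2)$$
numbers, where we used $k^2\le r\le d$. Set $\sigma=1$ by scaling. The numbers in an open group are integer multiples of known units, with multipliers polynomial in $nd/\varepsilon$. They are stored exactly in $O(\ell)$ bits each. The same holds for $N$, and for the labels on the event that $\|\Phi\|_F^2\le200m$, which has probability at least $0.99$.

The entries of $V$ are polynomially bounded because $1/\pi_i'\le n$. Round them to multiples of $(\varepsilon/nd)^2$ after each operation. There are $O(n)$ operations, and earlier rounding errors are only multiplied by factors in $[0,1]$. No decision depends on $V$. Rounding therefore adds $O(\sqrt\varepsilon)$ to the error.

If a storage limit is exceeded, let the summary enter a failure state. This has probability at most $0.02$, so the overall success probability is at least $0.9$. Each filter runs for at most $g+1$ iterations, which gives the claimed running time. ∎

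### C. Proof of Theorem 2

As in [9], we hide one vector in the data of several players so that no player can recognize it. Here the vector is a combination of each player's rows that determines the inlier mean. We use the following Gaussian form of entropy subadditivity [18], and include its proof.

**Lemma 5.** *Let $X\in\mathbb R^{p\times d}$ be standard Gaussian, and let $M$ be a function of $X$ with at most $2^s$ values. Let $u$ be an independent random unit vector with $\mathbb Euu^\top\preceq\eta I$. Then the conditional mutual information, in nats, satisfies $\mathrm I(X^\top u;M\mid u)\le\eta s$.*

*Proof.* Condition on a value of $M$. The conditional law of $X$ has a bounded density $f$ relative to the standard Gaussian measure. Let $X_t$ be the Ornstein–Uhlenbeck process started from this law, and let $f_t$ be its relative density. By de Bruijn's identity, the divergence of the conditional law from the standard Gaussian is
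$$\int_0^\infty\mathbb E\|\nabla\log f_t(X_t)\|_F^2\,dt.$$
For fixed $u$, the process $X_t^\top u$ is an Ornstein–Uhlenbeck process in $\mathbb R^d$. Its relative score is $\mathbb E[(\nabla\log f_t(X_t))^\top u\mid X_t^\top u]$. By Jensen's inequality, the divergence of $X^\top u$ from the standard Gaussian is at most
$$\int_0^\infty\mathbb E\|(\nabla\log f_t(X_t))^\top u\|^2\,dt.$$
The average of this over $u$ is at most $\eta$ times the first integral. Averaging over $M$ gives $\mathrm I(X^\top u;M\mid u)\le\eta\,\mathrm I(X;M)\le\eta s$. ∎

Let $k=\lfloor\sqrt{dr/(64s)}\rfloor$. Since $s\ge d$, we have $k\le\sqrt r/8$.

**The case $k\le1$.** Here $dr/s<256$, so it suffices to prove a bound of $\Omega(\sigma\sqrt\varepsilon)$. Take $n=\lceil1/\varepsilon\rceil$ points, one of norm $\sigma\sqrt n$ and the rest zero. Both $[n]$ and the set of zeros are valid choices of $G$, and their means are $\sigma/\sqrt n$ apart. With positive probability the output is accurate for both choices. So the error is at least $\sigma/(2\sqrt n)$.

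From now on $k\ge2$, which implies $d\ge r\ge256$.

**Construction.** Put
$$q=\min\{k,\lceil1/\varepsilon\rceil\},\qquad p=q\Big\lfloor\frac r{kq}\Big\rfloor,\qquad p'=\max\Big\{p,\Big\lceil\frac p{q\varepsilon}\Big\rceil\Big\},\qquad n=kp'.$$
Then
$$p\ge q\ge2,\qquad r/2\le kp\le r,\qquad\frac p{q\varepsilon}\le p'\le\frac{2p}{q\varepsilon}.$$
In particular $n\le r/\varepsilon$. Moreover, $p'>p$ is possible only if $q=k$.

Draw $v\sim\mathcal N(0,I_d)$. For each player $j\in[k]$, independently draw a standard Gaussian $W_j\in\mathbb R^{p\times d}$ and a uniform set $B_j\subset[p]$ of size $p/q$.

Let $u_j$ be the unit vector in the direction of $\mathbf 1/q-\mathbf 1_{B_j}$. It is orthogonal to $\mathbf 1$, and its entries outside $B_j$ all equal $\alpha=(p(q-1))^{-1/2}$. With $\Pi=I-\mathbf 1\mathbf 1^\top/p$, symmetry gives $\mathbb Eu_ju_j^\top=\Pi/(p-1)$. Define
$$X_j=(I-u_ju_j^\top)W_j+u_jv^\top.$$
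Then $X_j$ is standard Gaussian and independent of $u_j$, and $X_j^\top u_j=v$. Given $v$, the $X_j$ are independent.

Let $a^2=\sigma^2n/(22d)$. Player $j$ holds the $p$ rows of $a\Pi X_j$ and $p'-p$ zeros. The outliers are the rows indexed by the sets $B_j$. There are $kp/q\le\varepsilon n$ of them.

**Validity.** Let $Q_j$ project onto the orthogonal complement of $\mathrm{span}(\mathbf 1,u_j)$. Then
$$\Pi X_j=Q_jW_j+u_jv^\top.$$
The indicator of $[p]\setminus B_j$ lies in that span, so the inlier rows of $Q_jW_j$ sum to zero. There are $n_1=kp(1-1/q)$ inliers other than the added zeros. Their mean is exactly $a\alpha v$, and $n_1\alpha^2=k/q$.

Let $W$ stack the matrices $W_j$. By Fact 3 and Chebyshev's inequality, $\|W\|^2\le9d$ and $\|v\|^2\le2d$ with probability at least $0.99$. On this event, the scatter of these $n_1$ points about their mean has norm at most $9a^2d$.

If zeros are present, then $q=k$, and the scatter of all inliers about the origin has norm at most $9a^2d+a^2\|v\|^2\le11a^2d$. In both cases the inlier scatter about $\mu$ has norm at most $11a^2d=\sigma^2n/2\le\sigma^2|G|$. Also,
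$$\sum_{i\in G}\|x_i\|^2\le a^2\big(kp\|W\|^2+k\|v\|^2\big)\le11a^2dr\le\sigma^2r|G|.$$
So the points form an $(\varepsilon,\sigma,r)$-instance.

The inlier mean is $\mu=\kappa v$, where $\kappa=an_1\alpha/|G|$ is deterministic. Since $n_1\ge kp/2$ and $n\le2kp/(q\varepsilon)$,
$$\kappa^2d\ge\frac{\sigma^2}{22}\cdot\frac{n_1k}{qn}\ge\frac{\sigma^2\varepsilon k}{88}. \tag{6}$$

**Information.** Suppose a summary has error at most $\sigma\sqrt{\varepsilon k}/40$. Use a tree in which each player's points form a subtree, and let $M_j$ be the string at the root of subtree $j$. By (6), dividing the output by $\kappa$ gives an estimate $\hat v$ with
$$\Pr[\|\hat v-v\|\le\sqrt d/4]\ge1/2.$$
Fix all random bits of the summary so that this still holds. Then $M_j$ is a function of $X_j$, and $\hat v$ is a function of $M_1,\dots,M_k$.

The messages are independent given $v$, and $M_j$ is independent of $u_j$. Lemma 5 therefore gives
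$$\mathrm I(v;M_1,\dots,M_k)\le\sum_j\mathrm I(v;M_j)\le\sum_j\mathrm I(X_j^\top u_j;M_j\mid u_j)\le\frac{ks}{p-1}\le\frac{4k^2s}r\le\frac d{16}.$$

On the other hand, a ball of radius $\sqrt d/4$ has volume at most $(2\pi e/16)^{d/2}$. Its Gaussian measure is thus at most $(e/16)^{d/2}\le e^{-d/2}$. Applying the data-processing inequality to the event $\|\hat v-v\|\le\sqrt d/4$ gives
$$\mathrm I(v;\hat v)\ge\tfrac12\cdot\tfrac d2-\ln2>\tfrac d{16},$$
a contradiction.

Hence the error exceeds $\sigma\sqrt{\varepsilon k}/40=\Omega(\sigma\sqrt\varepsilon(1+dr/s)^{1/4})$. Repeating all points equally often proves the claim for multiples of $n$. ∎

### D. Proof of Theorem 3

Take $\varepsilon=\varepsilon_1$, a small constant. Put $\ell=\lceil C_0\log(2d)\rceil$ and $n'=\min\{n,\lceil\ell d/\varepsilon\rceil\}$.

Every inlier is within $\sigma\sqrt n$ of $\mu$. If $n\le Ck$ for a large constant $C\ge1/\varepsilon$, it suffices to keep one uniformly random point, which is mergeable using counts. Otherwise $n'\ge Ck$, provided $C_0$ is large enough.

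**Subsampling.** Keep each point independently with probability $n'/n$. If $n'<n$, regard the at most $\varepsilon n$ inliers with $\|x_i-\mu\|^2>\sigma^2d/\varepsilon$ as outliers. By Fact 1, with probability at least $0.99$:

- the number $\tilde n$ of kept points lies in $[n'/2,2n']$;
- at most $b:=4\varepsilon n'$ of them are outliers;
- the kept inliers have scatter at most $\lambda I$ about $\mu$, where $\lambda:=2\sigma^2n'$.

The last bound places their mean within $O(\sigma)$ of $\mu$. We rename that mean $\mu$.

**Algorithm.** Run SiFT on the kept points with these $b$ and $\lambda$, and with $\rho^2=k\lambda/b$. Omit the preprocessing and the auxiliary point. Set $\pi_i=1$, $\pi_i'=1/k$ and $g=\lceil2n'/k\rceil+\ell$. Close a group when it has at least $n'/k$ points. Replace (3) by
$$V_P=\sum_{i\in P}kJ_iw_i\bar x_i,$$
which has the same conditional mean as (3).

**Error.** There are at most $3k$ groups. Properties 2 and 3 of Lemma 1 hold trivially, the latter without the term $n/r$. Property 4 follows from Fact 2. Hence Proposition 1, Lemmas 3 and 4, and the bounds on $T_1$, $T_2$ and $T_4$ are unchanged, and $T_3=0$.

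The last term becomes $T_5=\sum_i\theta_iw_i(kJ_i-1)\xi_i$. The final scatter of a group has rank at most $|P|$ and norm at most $48\lambda$. Conditionally on everything except $(J_i)$,
$$\mathbb E\|T_5\|^2\le k\sum_P\theta_P\sum_{i\in P}w_i\|\xi_i\|^2\le k\sum_P\theta_P|P|\,(48\lambda+D_P^2).$$
By Lemmas 3 and 4 and Markov's inequality, this is $O(k\tilde n(\lambda+\rho^2))$, except with additional probability $0.01$. Since $b\ge k$, we have $\rho^2\le\lambda$. A further use of Markov's inequality gives $\|T_5\|^2=O(k\tilde n\lambda)$.

The last coordinate of $V$ has conditional mean $\tilde n-O(b)$ and variance at most $k\tilde n$. By Chebyshev's inequality it is at least $\tilde n/2$ with probability at least $0.99$. The error is therefore $O(\sqrt{k\lambda/\tilde n})=O(\sigma\sqrt k)$.

**Size.** The sketches occupy $O(g^2)=O(\ell^2d^2/k^2)$ numbers. By Fact 1, with probability at least $0.99$, every group stores $O(\ell d/k^2)$ full points. All failure probabilities sum to less than $1/3$. For bounded inputs, first round the coordinates to multiples of $\sigma/\sqrt d$, which changes $\sigma$ by at most a factor of $2$ and the mean by at most $\sigma$. The precision argument of Appendix B then applies, with $V$ rounded to multiples of $(\varepsilon/(ndM))^2$. ∎
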